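# Weighted Covers Give the First-Order Accuracy of Relative Uniform Convergence for Classes of Polynomial Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haussler's uniform convergence theorem uses one covering number to bound the probability that some function in a class has empirical and true means more than $\alpha$ apart in the relative metric $d_\nu$. We replace this inequality by an asymptotic equality that holds for each class and each distribution separately. We assume that the functions take values in $[0,1]$ and that the $L^1$ covering numbers are at most $(e/\epsilon)^d$ under every measure. This includes classes of finite pseudo dimension and Haussler's Lipschitz neural networks.

For $m$ independent examples and confidence $1-\delta\ge1/2$, the smallest attainable $\nu$ is $O(\beta)$, where $\beta=(d\ln(\alpha^2m/d)+\ln(1/\delta))/(\alpha^2m)$ and $\alpha^2m\ge3d$. We give a deterministic variational formula for this smallest $\nu$, in terms of weighted covers. Its error is $o(\beta)$ as $\beta\to0$, uniformly in the class, the distribution and all parameters. For classes of sets, the formula yields an asymptotic comparison principle with constant one.

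## 1 Introduction

Overfitting is controlled by showing that the empirical losses of all decision rules are simultaneously close to their expectations. The main theorem of Haussler [Hau92], which builds on work of Pollard, does this for bounded real-valued losses. Its consequences have since been made optimal, up to constant factors, for the worst class and the worst distribution. Two questions remain.

1. How accurate are the estimates for a given class under a given distribution, including the leading constant?
2. Which features of the class and the distribution determine this accuracy?

Both the size of the constants and the need for distribution specific bounds are raised in the conclusion of [Hau92]. We answer the two questions to first order, for classes of polynomial capacity.

### 1.1 The setting

Let $F$ be a class of functions from a set $Z$ into $[0,1]$. Let $z_1,\dots,z_m$ be independent draws from a distribution $P$ on $Z$. Write $Ef$ and $\hat Ef$ for the true and empirical means, and put
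$$d_\nu(r,s)=\frac{|r-s|}{\nu+r+s}.$$
Theorem 3 of [Hau92] gives
$$\Pr\big(\exists f\in F:\ d_\nu(\hat Ef,Ef)>\alpha\big)\le 4\,E\big[\mathcal N(\alpha\nu/8,F,P_{2m})\big]\,e^{-\alpha^2\nu m/8}.$$
Here $\mathcal N(\epsilon,F,Q)$ is the $L^1(Q)$ covering number and $P_{2m}$ is the empirical measure of $2m$ draws. The quantity that such a theorem estimates is the *accuracy*
$$\nu(F,P)=\inf\{\nu>0:\ \Pr(\exists f\in F:\ d_\nu(\hat Ef,Ef)>\alpha)\le\delta\}.$$

We assume that $F$ has *polynomial capacity*: for some real $d\ge1$,
$$\mathcal N(\epsilon,F,Q)\le(e/\epsilon)^d\quad\text{for all probability measures }Q\text{ and all }0<\epsilon\le1.\tag{1}$$
By Theorem 6 of [Hau92], a class of pseudo dimension $d_0\ge1$ satisfies (1) with $d=4d_0$. The neural network loss classes of Corollary 3 of that paper also satisfy (1) for a suitable $d$.

Throughout, $0<\alpha<1$, $0<\delta\le1/2$, $\alpha^2m\ge3d$, and
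$$L=d\ln\frac{\alpha^2m}{d}+\ln\frac1\delta,\qquad \beta=\frac{L}{\alpha^2m}.\tag{2}$$

### 1.2 Summary of the results and discussion of earlier work

Li, Long and Srinivasan [LLS01] removed a logarithm of $1/\alpha$ from Haussler's sample size bound for pseudo dimension. In our notation they showed that $\nu(F,P)=O(\beta)$, and that this order is optimal in the worst case. Portier [Por26] gives recent relative deviation bounds with explicit constants. Distribution dependent bounds are developed in [Ale87] and [GK06].

For individual classes, the theory of majorizing measures and its descendants describe expected suprema up to universal constant factors [Tal87, BM22, PP24, LZ26]. These results need no assumption like (1), but they do not identify leading constants. Leading constants are known for particular geometric families, such as short intervals [DM92] and the families used in scan statistics [ADH05].

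Theorem 1 states that under (1),
$$\nu(F,P)=\nu^*(F,P)+o(\beta)\qquad(\beta\to0),$$
uniformly in $F,P,d,\alpha,\delta$ and $m$. The quantity $\nu^*$ involves no sampling. It is obtained by letting the members of a cover carry unequal weights, and integrating over scales. Thus $\nu/\nu^*\to1$ whenever the accuracy has the worst-case order $\beta$. When the accuracy is $o(\beta)$, the theorem detects this but does not give its finer order. We know of no earlier result that determines the leading constant for every class and distribution in this generality.

Theorem 1 follows from a more general statement, Theorem 2, about functions with means $O(\beta)$. Every weighted cover gives a simultaneous one-sided confidence bound for these means. Conversely, every valid simultaneous bound is matched, to first order, by a weighted cover.

### 1.3 Methods used

The functions that matter have small means, so each is essentially supported on a set of probability $O(\beta)$. Locating that set may take order $L$ nats. By (1), describing the function once the set is known takes only $o(L)$. This separation is what allows both halves of the proof to keep their constants.

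Several ideas are borrowed. Weighted covers are a form of majorizing measure [Tal87], read as a code as in [CR23]. Integrals of a code length plus a distortion appear, up to constant factors, in [Liu25, LZ26].

The converse repeatedly extracts subclasses that are concentrated on a common set, until what remains is spread out. This follows the density restoring partitions of [GPW17] and the spread approximations of [ALWZ21, KZ24]. We then use a truncated second moment of likelihood ratios, as in [BI13, MNSZ22]. The resulting layers resemble Derrida's generalized random energy model [Der85] and Bollobás's analysis of small subgraphs [Bol81].

### 1.4 Organization of the paper

Section 2 defines weighted covers and states the theorems. Section 3 applies them to classes of sets, and Section 4 concludes. The theorems are proved in the appendix, Section 5.

### 1.5 Notational conventions

To avoid questions of measurability, $F$ is a countable class of measurable functions. A range $[0,M]$ is handled by rescaling. We write $x_+=\max(x,0)$ and
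$$\phi(y)=1+(y-1)e^y.$$
Since $\phi'(y)=ye^y$, both $\phi(y)$ and $\phi(-y)$ increase with $y\ge0$, and $0\le\phi(y)\le y^2e^{|y|}/2$. A statement containing $\pm$ is made for each sign separately.

From (2) we have $d\ln(1/\beta)\le L$ and $\delta\ge e^{-L}$. Hence $L\to\infty$ and $d=o(L)$ as $\beta\to0$. We often use $L/m=\alpha^2\beta$.

## 2 Weighted covers and uniformly good estimates of means

**Definition 1.** A *weighted cover* is a finitely supported function $w:F\to[0,\infty)$. Its *mass* is $\sum_g w(g)$. Each $g$ with $w(g)>0$ is a *center*, of *length* $\ell(g)=\ln(1/w(g))$. The zero function is always available as an additional center of length $0$. For $f\in F$ and $\lambda>0$, let
$$c^\pm_f(\lambda)=\min_{g:\ Eg\le Ef+\beta}\Big\{\frac{\ell(g)}m+E\,\phi\big(\pm\lambda(f-g)_+\big)\Big\},$$
where the minimum is over centers. Put
$$\Delta^\pm_w(f)=\int_0^{\Lambda}c_f^\pm(\lambda)\,\frac{d\lambda}{\lambda^2},\qquad \Lambda=\alpha\ln(1/\beta).$$

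At each $\lambda$, a function pays for naming a center and for the part of it that the center leaves uncovered. Adding weight can only decrease $\Delta_w^\pm$.

The form of the integral comes from two identities. With $\chi(y)=e^y-1-y$, differentiation gives $\int_0^a\phi(\pm\lambda x)\lambda^{-2}d\lambda=\chi(\pm ax)/a$. Since $\chi(y)+\phi(y)=y(e^y-1)$, it follows that for $a,x\ge0$,
$$\int_0^\infty\phi\big(\pm\min(\lambda,a)x\big)\frac{d\lambda}{\lambda^2}=\pm x(e^{\pm ax}-1).\tag{3}$$
The right side is the size of the shift in the contribution of a value $x$ when its density is multiplied by $e^{\pm ax}$.

Note that $d_\nu(\hat Ef,Ef)\le\alpha$ holds exactly when, for both signs,
$$\pm(\hat Ef-Ef)\le\frac{\alpha(\nu+2Ef)}{1\mp\alpha}.\tag{4}$$
This suggests the following definition.

**Definition 2.** Taking the infimum over weighted covers of mass at most $\delta$, let
$$\nu^*(F,P)=\inf_w\ \sup_{f\in F}\ \max\Big\{0,\ \frac{1-\alpha}\alpha\Delta_w^+(f)-2Ef,\ \frac{1+\alpha}\alpha\Delta_w^-(f)-2Ef\Big\}.$$

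**Theorem 1.** *For every $\eta>0$ there is $\beta_0>0$, depending only on $\eta$, with the following property. Let $d\ge1$, $0<\alpha<1$, $0<\delta\le1/2$, $\alpha^2m\ge3d$ and $\beta\le\beta_0$. Then for every class $F$ satisfying (1) and every distribution $P$,*
$$|\nu(F,P)-\nu^*(F,P)|\le\eta\beta.$$

The next theorem treats the two tails separately and allows arbitrary confidence bounds in place of (4).

**Theorem 2.** *For every $K\ge1$ and $\eta>0$ there is $\beta_0>0$ with the following property. Let the parameters and $F$ be as in Theorem 1, and assume $Ef\le K\beta$ for all $f\in F$.*

1. *If $w$ has mass at most $\delta$, then with probability at least $1-\delta/4$,*
$$\pm(\hat Ef-Ef)\le\Delta_w^\pm(f)+\eta\alpha\beta\quad\text{for all }f\in F.$$
2. *Let $t:F\to[0,\infty)$ be any function with $\Pr(\exists f:\ \pm(\hat Ef-Ef)>t(f))\le\delta$. Then some $w$ of mass at most $\delta/4$ satisfies*
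$$\Delta_w^\pm(f)\le t(f)+\eta\alpha\beta\quad\text{for all }f\in F.$$

## 3 Some applications to classes of sets

For indicator functions,
$$E\phi(\pm\lambda(f-g)_+)=\tfrac12\,\phi(\pm\lambda)\,\big(E|f-g|+Ef-Eg\big).\tag{5}$$
So the first-order accuracy depends only on the means and the pairwise distances. This gives an analogue of the Sudakov–Fernique comparison for Gaussian processes. It holds even for fixed $\alpha$, where the relevant tails are Poisson rather than Gaussian.

**Corollary 1.** *Let $F$ and $F'$ be classes of indicators on probability spaces $(Z,P)$ and $(Z',P')$, both satisfying (1). Suppose some map from $F$ onto $F'$ preserves means and does not increase $L^1$ distances. Then, for parameters as in Theorem 1,*
$$\nu(F',P')\le\nu(F,P)+2\eta\beta.$$

*Proof.* Push a weighted cover forward along the map. Its mass is unchanged and no length increases. By (5), $\nu^*(F',P')\le\nu^*(F,P)$. Now apply Theorem 1 to both classes. ∎

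Under symmetry the weights can be eliminated, and ordinary covering numbers give the answer.

**Corollary 2.** *Fix $K$. Let $F$ be a finite class of indicators satisfying (1), with common mean $p\le K\beta$, on which the $L^1(P)$ isometries act transitively. Let $N(\epsilon)$ be its $L^1(P)$ covering number with centers in $F$. Let $t^\pm$ be the least $t\ge0$ with $\Pr(\max_f\pm(\hat Ef-p)>t)\le\delta$. Then, uniformly as $\beta\to0$,*
$$t^\pm=\int_0^\Lambda\min\Big\{p\,\phi(\pm\lambda),\ \inf_{\epsilon>0}\Big[\frac1m\ln\frac{N(\epsilon)}\delta+\frac\epsilon2\phi(\pm\lambda)\Big]\Big\}\frac{d\lambda}{\lambda^2}+o(\alpha\beta).$$

*Proof.* Fix a large $R$. The estimates in Lemma 2 of the appendix also hold for the displayed minimum. So the part of the integral outside $[\alpha/R,R\alpha]$ is at most $(K+7)\alpha\beta/R$. Put $k=\lceil L\rceil$ and $\epsilon_j=2Kj\beta/k$ for $1\le j\le k$. For $\lambda\in[\alpha/R,R\alpha]$, changing a radius by $o(\beta)$ or a length by $o(L)$ changes the cost by $o(\alpha^2\beta)$.

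For the upper bound, spread mass $\delta/(k+1)$ evenly over a smallest cover at each of the radii $\epsilon_1,\dots,\epsilon_k,\beta^3$. Apply (5), Lemma 2 and part 1 of Theorem 2.

For the lower bound, let $v(\epsilon)$ be the fraction of $F$ in a ball of radius $\epsilon$. There is a $\beta^3$-cover in $F$ of size at most $e^{4L}$. With positive probability, $\lceil5L/v(\epsilon)\rceil$ random members of $F$ come within $\epsilon$ of all its points. Hence $N(\epsilon+\beta^3)\le e^{o(L)}/v(\epsilon)$.

Take $w$ from part 2 of Theorem 2 with $t\equiv t^\pm$. Averaged over $f$, the weight within distance $\epsilon_j$ of $f$ is at most $\delta v(\epsilon_j)$. So for some $f$ it is at most $2k\delta v(\epsilon_j)$ for every $j$. Each center in $F$ within $\epsilon_j$ of this $f$ has length at least $\ln(N(\epsilon_j+\beta^3)/\delta)-o(L)$. Thus on $[\alpha/R,R\alpha]$, $c_f^\pm$ is at least the displayed minimum less $o(\alpha^2\beta)$. Let $\beta\to0$ and then $R\to\infty$. ∎

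As an illustration, let $P$ be uniform on the edges of the complete graph on $n$ vertices. Let $F$ consist of the copies of a $4$-clique with one pendant edge. Take $\alpha=\delta=1/2$ and $m\sim\gamma\binom n2\ln n$ for a constant $\gamma>0$.

The copies that share at least $j$ edges with a given copy form a fraction $\Theta(n^{-v})$ of $F$, where $v$ is the least number of vertices spanning $j$ edges of a copy. With $y=\gamma\phi(\lambda)$, the minimum in Corollary 2 is therefore asymptotically $(\ln n)/m$ times
$$\min(7y,\,4+y,\,5)=\min(6y,4)+\min(y,1).$$
Let $q(x)>1$ solve $q\ln q-q+1=x$. By (3), the median of the largest number of examples in one copy is asymptotic to
$$\gamma\ln n\,\Big[6\,q\Big(\frac2{3\gamma}\Big)+q\Big(\frac1\gamma\Big)\Big].$$
A union bound over $F$, even with the optimal exponent, gives $7q(5/(7\gamma))$ in the bracket. This is strictly larger, since $q$ is strictly concave.

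## 4 Conclusion

For classes of polynomial capacity, weighted covers determine the accuracy of relative uniform convergence to within $o(\beta)$ under every distribution. No valid bound can improve on them by a fixed positive multiple of $\beta$ in this limit.

The result is asymptotic, and we have not tried to make $\beta_0$ large enough for numerical use. We also leave open the finer order of $\nu(F,P)$ when it is $o(\beta)$, and the case of capacities that grow faster than polynomially.

## 5 Appendix

Fix $K$ and an integer $R\ge4$. The letter $C$ denotes constants depending at most on $K$. The symbols $O$ and $o$ refer to $\beta\to0$; they may depend on $K$ and $R$, but are uniform in everything else. We always take $\beta$ small enough in terms of $K$ and $R$. It suffices to prove Theorem 2 with $C/R$ in place of $\eta$.

### 5.1 Results used from empirical process theory

Let $G$ be a countable class with $|g|\le b$ and $Eg^2\le\sigma^2\le b^2$. Put $Y=m\sup_{g\in G}|\hat Eg-Eg|$. For (T1) and (T2), assume also that $\mathcal N(\epsilon b,G,Q)\le(e/\epsilon)^D$ for all $Q$ and all $0<\epsilon\le1$, where $D\ge1$. The constants here are absolute.

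**(T1)** [GG01, Proposition 2.1] $EY\le C(\sigma\sqrt{mH}+bH)$, where $H=D\ln(eb/\sigma)$.

**(T2)** [VW96, Theorem 2.14.1] If every $g$ vanishes outside a set $B$, then $EY\le Cb\sqrt{DmP(B)}$. (Use the envelope $b1_B$, and apply the covering assumption to $Q(\cdot\mid B)$.)

**(T3)** [Bou02] For $v\ge m\sigma^2+4bEY$ and $x>0$,
$$\Pr(Y\ge EY+x)\le\exp\Big(-\frac x{4b}\ln\Big(1+\frac{2bx}v\Big)\Big).$$

**(T4)** [BLM03, Theorem 5] Let $V$ be a function of independent variables. Let $V^{(i)}$ be its value when the $i$th is redrawn, and let $E'$ average over the redrawn variable. Suppose $\sum_iE'(V-V^{(i)})_+^2\le V+v$. Then
$$\Pr(V>EV+x)\le\exp\big(-x^2/(4EV+4v+2x)\big).$$
Also $\operatorname{Var}V\le EV+v$, by the Efron–Stein inequality.

Together, (T1) and (T3) show that with probability at least $1-e^{-y}$,
$$Y\le C\big(\sigma\sqrt{m(H+y)}+b(H+y)\big).\tag{6}$$
A class obtained by applying a fixed Lipschitz function to boundedly many members of $F\cup\{0\}$ meets the covering assumption with $D=O(d)$.

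### 5.2 Preliminary reductions

Put $\theta=e^{-2R}$ and $\rho=d/L=o(1)$. For $f\in F\cup\{0\}$, define
$$f^\circ=(f-\theta)_+,\qquad S_f=\{f>\theta/2\},\qquad \zeta_f=\min\{1,(2f/\theta-1)_+\}.$$
Thus $\zeta_f=1$ wherever $f\ge\theta$, and $\zeta_f=0$ outside $S_f$. If $Ef\le K\beta$, then $P(S_f)=O(\beta)$.

By (1), $F$ can be split into at most $(2e/\beta^3)^d\le e^{4L}$ cells of $L^1(P)$ diameter at most $\beta^3$. A *net* $F_0$ consists of one representative from each cell.

Applying (1) to $P(\cdot\mid B)$, and using $d\ln(1/\rho)=o(L)$, gives a local version.

**(Loc)** If $P(B)=O(\beta/\rho)$, then $F$ can be split into $e^{o(L)}$ parts, within each of which $E[1_B|f-f'|]\le\rho\beta$.

**Lemma 1.** *Each of the following holds with probability at least $1-e^{-2L}$. The constant in part 1 is absolute.*

1. *$|\hat Ef-Ef|\le C\alpha\sqrt{\beta(\beta+Ef)}$ for all $f\in F$.*
2. *$|(\hat E-E)(f-f^\circ)|\le C\alpha\beta/R$ for all $f\in F$ with $Ef\le K\beta$.*
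3. *$|(\hat E-E)(f-f')|\le C\alpha\beta/R$ for all $f,f'\in F$ with $E|f-f'|\le\beta^3$.*

*Proof.* For part 1, apply (6) with $y=3L$ to each of the $O(L)$ classes $\{f:Ef\le2^j\beta\}$.

For part 2, note that $f-f^\circ=\min(f,\theta)$. Apply (6) with $b=\theta$, $\sigma^2=K\theta\beta$ and $D=d\ln(e/\theta)$. The deviation is at most $C\sqrt{R\theta}\,\alpha\beta\le C\alpha\beta/R$.

For part 3, (6) with $\sigma^2=\beta^3$ gives the bound $C(\alpha\beta^2+\alpha^2\beta)$. This suffices if $\alpha\le1/R$.

Suppose then that $\alpha>1/R$, and let $G$ consist of the functions $|f-f'|$ with mean at most $\beta^3$. Fix $a>1$ and put $n=\lceil e^a\rceil$. Extend the sample to an $m\times n$ array of independent draws with $z_{i1}=z_i$, and let
$$\Phi=\sup_{g\in G}\Big\{a\sum_ig(z_{i1})-\sum_{i,j}g(z_{ij})\Big\}.$$
Jensen's inequality over the other columns gives
$$Ee^\Phi\ge E\exp\big((a-1)m\sup_g\hat Eg-nm\beta^3\big).$$

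Now fix the array and permute each row independently at random. For one function $g$, the exponential of the expression in braces has mean at most $1$, because
$$\frac1n\sum_je^{ag(z_{ij})}\le1+\frac{e^a-1}n\sum_jg(z_{ij})\le\exp\sum_jg(z_{ij}).$$
Passing to an empirical $L^1$ cover of radius $d/(nm)$ changes $\Phi$ by at most $(a+1)d$. The logarithm of the size of this cover is at most $Cd\ln(enm/d)\le CL+o(L)$, since $\alpha>1/R$. Hence $Ee^\Phi\le e^{CL+o(L)}$, with $C$ independent of $a$.

Also $nm\beta^3=o(L)$. Take $a=1+(C+3)R$. By Markov's inequality, $\sup_g\hat Eg\le L/(Rm)\le\alpha\beta/R$ except with probability $e^{-2L}$. Since $\beta^3=o(\alpha\beta)$, part 3 follows. ∎

**Lemma 2.** *For $\lambda\le1/2$ we have $c_f^\pm(\lambda)\le\lambda^2Ef$. If some $g$ has $w(g)\ge e^{-6L}$ and $E|f-g|\le\beta^3$, then $c_f^\pm(\lambda)\le7\alpha^2\beta$ for all $\lambda\le\Lambda$.*

*Proof.* For the first bound use the zero center. For the second use $g$, and note that $\Lambda^2e^\Lambda\beta^3\le\alpha^2\beta$. ∎

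Finally, for bounded $\psi$ and for $0\le\zeta\le1$, define the statistics
$$X(\psi,\zeta)=m\hat E[\zeta\psi]-mE[\zeta(e^\psi-1)],\qquad X(\psi)=X(\psi,1).$$
They are linear in $\zeta$, and $X(\psi)$ is additive over functions with disjoint supports. Convexity of the exponential and the inequality $1+x\le e^x$ give
$$X(\psi,\zeta)\le X(\zeta\psi),\qquad Ee^{X(\psi)}\le1.\tag{7}$$

### 5.3 Proof that weighted covers give valid bounds

We prove part 1 of Theorem 2. Choose the net $F_0$ so that each representative minimizes $\Delta_w^\pm$ over its cell to within $\alpha\beta/R$. By parts 2 and 3 of Lemma 1, it suffices to show that, except with probability $o(\delta)$,
$$\pm(\hat E-E)f^\circ\le\Delta^\pm_w(f)+C\alpha\beta/R\quad\text{for all }f\in F_0.$$

Put $h=1/(R\alpha)$ and $J=R^2$. For $f\in F_0$ and $1\le j\le J$, let $g_j$ attain the minimum defining $c^\pm_f(1/(jh))$. Comparison with the zero center gives $\ell(g_j)=O(L)$. Since the weights sum to at most $1$, only $e^{O(L)}$ centers are used in all. Define
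$$u=h\Big(1+\sum_{j=1}^J\zeta_{g_j}\Big),\qquad\psi_f=\pm f^\circ/u.$$

**Lemma 3.** *Except with probability $o(\delta)$, every $f\in F_0$ and every center $g$ that is used satisfy*
$$X(\psi_f)\le6L,\qquad X(\psi_f,\zeta_g)\le\ell(g)+3L/R^2.$$

*Proof.* The first bound follows from (7), Markov's inequality and $|F_0|\le e^{4L}$. The second is trivial for the zero center, so fix another center $g$.

We have $|\psi_f|\le R\alpha$, and $\psi_f/\alpha$ is a fixed Lipschitz function of $f,g_1,\dots,g_J$. As in (Loc), the functions $\psi_f$ can therefore be split into $e^{o(L)}$ parts, within each of which $E[1_{S_g}|\psi-\psi'|]\le\rho\alpha\beta$. Choose one $\psi'$ from each part. By (7), all of these satisfy $X(\psi',\zeta_g)\le\ell(g)+L/R^2$, except with probability $w(g)e^{o(L)-L/R^2}$. The sum of these probabilities over $g$ is $o(\delta)$.

For $\psi$ in the part of $\psi'$,
$$X(\psi,\zeta_g)-X(\psi',\zeta_g)=m(\hat E-E)[\zeta_g(\psi-\psi')]-mE[\zeta_g(\chi(\psi)-\chi(\psi'))].$$
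The last term is $O(m\rho\alpha^2\beta)=o(L)$. Let $Y$ be the supremum of the absolute value of the first term. By (T2), $EY=O(\sqrt{dL})=o(L)$. We may also take $m\sigma^2=O(\rho L)$.

Apply (T3) with $b=2R$ and $v=o(L)$. For every fixed $A$, it gives $\Pr(Y>L/R^2)\le e^{-AL}$ once $\beta$ is small. A union bound over the $e^{O(L)}$ centers finishes the proof. ∎

By the definition of $u$ and $\psi_f$,
$$\pm(\hat E-E)f^\circ=\frac hm\Big[X(\psi_f)+\sum_{j=1}^JX(\psi_f,\zeta_{g_j})\Big]+E[u\chi(\psi_f)].\tag{8}$$
We bound the last term pointwise. Consider a point at which exactly $k$ of the $g_j$ exceed $\theta$. There $u\ge(k+1)h$, and so
$$u\chi(\psi_f)=\int_u^\infty\phi(\pm f^\circ/v)\,dv\le h\sum_{j=k+1}^J\phi\Big(\frac{\pm f^\circ}{jh}\Big)+\frac{\alpha f}R.$$
The final term accounts for $v\ge Jh=R/\alpha$.

The summands decrease with $j$. So the sum can only grow if it is taken instead over the $J-k$ indices with $g_j\le\theta$. For those indices, $f^\circ\le(f-g_j)_+$. Substituting this and Lemma 3 into (8) gives
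$$\pm(\hat E-E)f^\circ\le h\sum_{j=1}^Jc_f^\pm\Big(\frac1{jh}\Big)+\frac{C\alpha\beta}R.$$

Finally, $\Delta_w^\pm(f)=\int_{1/\Lambda}^\infty c_f^\pm(1/v)\,dv$, and this integrand is nonincreasing in $v$. Hence the first term on the right is at most
$$\Delta_w^\pm(f)+c_f^\pm(R\alpha)/\Lambda=\Delta_w^\pm(f)+o(\alpha\beta).$$
This proves part 1. ∎

### 5.4 A decomposition of the class into layers

We continue to assume that all means are at most $K\beta$. The next lemma builds a weighted cover together with a change of density for each function. The cost of the cover is bounded by the cost of these changes. The changes are also spread out enough for a second moment argument.

Put $r=\lceil e^{2R}\rceil$, and let $F_0$ be any net.

**Lemma 4.** *Let $\mu$ assign positive weights of total at most $1$ to a set $A_0\subseteq F_0$. Then there are a weighted cover of mass at most $r\mu(A_0)$ and functions $a_f:Z\to[0,R\alpha]$, $f\in A_0$, with the following properties. Write $\psi_f=\pm a_ff^\circ$.*

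1. *For each $f\in A_0$ and $0<\lambda\le R\alpha$, some center $g$ with $Eg\le Ef$ satisfies*
$$\frac{\ell(g)}m+E\phi(\pm\lambda(f-g)_+)\le E\phi\big(\pm\min(\lambda,a_f)f^\circ\big)+\frac{C\alpha^2\beta}{R^2}.$$
2. *For each $S=S_{f'}$ with $f'\in F_0$,*
$$\sum_{f\in A_0}\mu(f)\exp\big(mE[1_S\,\phi(\psi_f)]\big)\le e^{o(L)}.$$

*Proof.* For $0\le j\le r$, let
$$\lambda_j=jR\alpha/r,\qquad\kappa_j(f,B)=mE[1_B\,\phi(\pm\lambda_jf^\circ)].$$
Every $\kappa_j(f,B)$ is $O(L)$. Let $\mathcal U$ be the finite family of unions of sets $S_f$, $f\in F_0$, including the empty union. Call a set $A$ of functions *$U$-tight* if $E[1_U|f-f'|]\le\rho\beta$ for all $f,f'\in A$.

*Construction.* We build a tree of depth $r$. A node is a triple $(A,U,W)$ in which $U\in\mathcal U$, the set $A$ is $U$-tight, and $W\ge\mu(A)$. The root is $(A_0,\emptyset,1)$.

The children of a node $(A,U,W)$ at depth $j-1$ are found as follows. Consider the pairs $(A',U')$ in which $U\subseteq U'\in\mathcal U$, and $A'$ is a nonempty $U'$-tight set of members of $A$ not yet assigned to a child. Choose the pair with the largest score
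$$\ln\mu(A')+\min_{f\in A'}\kappa_j(f,U'\setminus U)-\frac d\beta P(U'\setminus U).$$
If this score exceeds $\ln W$, create the *new* child $(A',U',\mu(A'))$ and repeat. Otherwise put all unassigned members into one *residual* child, with the same $U$ and $W$, and stop. The process also stops if no members remain.

For every child $(A',U',W')$ and every $f\in A'$, the construction gives
$$\ln(1/W')\le\ln(1/W)+\kappa_j(f,U'\setminus U).\tag{9}$$
Since $\mu(A')\le W$, it also gives $(d/\beta)P(U'\setminus U)=O(L)$. As $r$ is fixed, $P(U)=O(\beta/\rho)$ at every node.

*Each node is spread.* Fix $S=S_{f'}$. We claim that every node $(A',U',W')$ at depth $j$ satisfies
$$\sum_{f\in A'}\mu(f)\,e^{\kappa_j(f,S\setminus U')}\le W'e^{o(L)}.\tag{10}$$
This is clear at the root, because $\kappa_0=0$.

For $j\ge1$ and $x\ge0$, use (Loc) to split $\{f\in A':\kappa_j(f,S\setminus U')\ge x\}$ into $e^{o(L)}$ parts that are $(U'\cup S)$-tight. For each part $A''$, the pair $(A'',U'\cup S)$ was a candidate when the node was created. If the node is new, that candidate scored no more than $(A',U')$. If the node is residual, it scored no more than $\ln W'$. In either case,
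$$\ln\mu(A'')+x-\frac d\beta P(S)\le\ln W'.$$
Here $(d/\beta)P(S)=O(d)=o(L)$. Summing over the parts, and then over the $O(L)$ relevant integer values of $x$, proves (10).

*Definition of $a_f$.* Let $\emptyset=U_0\subseteq\dots\subseteq U_r$ be the sets along the path of nodes containing $f$, and let $U_{r+1}=Z$. Put $a_f=\lambda_j$ on $U_{j+1}\setminus U_j$ for $0\le j\le r$.

*Proof of property 2.* We show, by induction from the leaves, that every node $(A,U,W)$ satisfies
$$\sum_{f\in A}\mu(f)\exp\big(mE[1_{S\setminus U}\,\phi(\psi_f)]\big)\le We^{o(L)}.$$
At depth $r$ this is (10). At depth $j<r$, the residual child contributes at most $We^{o(L)}$ by induction.

For $f$ in a new child $(A',U',\mu(A'))$, the exponent equals
$$\kappa_j\big(f,(S\cap U')\setminus U\big)+mE[1_{S\setminus U'}\,\phi(\psi_f)].$$
By tightness, the first term varies over $A'$ by $O(\rho L)=o(L)$. The induction hypothesis therefore bounds the contribution of this child by
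$$e^{o(L)}\mu(A')\exp\min_{f\in A'}\kappa_j\big(f,(S\cap U')\setminus U\big)\le e^{o(L)}\sum_{f\in A'}\mu(f)e^{\kappa_j(f,S\setminus U)}.$$
Sum over the new children and apply (10) to the parent. There are only $r$ levels, so the errors total $o(L)$. At the root we obtain property 2.

*Proof of property 1.* Each new node gives its weight $\mu(A')$ to a member of $A'$ with least mean. Weights given to the same function are added. The nodes at any one depth are disjoint, so the mass is at most $r\mu(A_0)$.

Let $\lambda_{j-1}<\lambda\le\lambda_j$. Let $g$ be the center of the last new node on the path of $f$ down to depth $j$, or the zero center if there is no such node. Then $Eg\le Ef$ and $E[1_{U_j}|f-g|]\le\rho\beta$. By (9),
$$\ell(g)\le\sum_{i=1}^j\kappa_i(f,U_i\setminus U_{i-1}).$$
Define $b=\lambda_i$ on $U_i\setminus U_{i-1}$ for $i\le j$, and $b=\lambda_j$ outside $U_j$. Using $(f-g)_+\le f$ outside $U_j$, the left side of property 1 is at most $E\phi(\pm bf)+o(\alpha^2\beta)$.

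Moreover,
$$0\le bf-\min(\lambda,a_f)f^\circ\le R\alpha(1/r+\theta),$$
and $|\phi'|\le R\alpha e^Rf$ between the corresponding arguments. So replacing $bf$ by $\min(\lambda,a_f)f^\circ$ costs at most $2KR^2e^{-R}\alpha^2\beta\le C\alpha^2\beta/R^2$. ∎

### 5.5 Proof that every valid bound comes from a weighted cover

We prove part 2 of Theorem 2. By part 1 of Lemma 1 we may replace $t$ by $\min(t,C\alpha\beta)$, adding at most $e^{-2L}$ to the failure probability. Choose $F_0$ so that each representative minimizes $t$ over its cell to within $\alpha\beta/R$.

**Lemma 5.** *There are a function $t'=t+C\alpha\beta/R$ and a constant $c>0$, depending only on $K$ and $R$, such that*
$$\Pr\big(\exists f\in F_0:\ \pm(\hat E-E)f^\circ>t'(f)\big)\le\delta':=\min(2\delta,e^{-cL}).$$

*Proof.* Let $t_1=t+C\alpha\beta/R$, with $C$ from part 2 of Lemma 1, and put
$$V=m\max_{f\in F_0}\big(\pm(\hat E-E)f^\circ-t_1(f)\big)_+.$$
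Then $\Pr(V>0)\le\delta+2e^{-2L}\le\min(2\delta,3/4)$.

Suppose $V>0$, and let $f$ attain the maximum. Redrawing $z_i$ as $z_i'$ decreases $V$ by at most $f^\circ(z_i)$ for the upper sign, and by at most $f^\circ(z_i')$ for the lower sign. In both cases,
$$\sum_iE'(V-V^{(i)})_+^2\le V+Cm\beta.$$
This also holds when $V=0$.

Since $\Pr(V=0)\ge1/4$, (T4) gives $(EV)^2/4\le EV+Cm\beta$. Hence $EV\le C\sqrt{m\beta}=o(m\alpha\beta)$. The tail bound in (T4) now gives $\Pr(V>m\alpha\beta/R)\le e^{-cL}$. Take $t'=t_1+\alpha\beta/R$. ∎

**Lemma 6.** *For any $A_0$ and $\mu$ as in Lemma 4, let*
$$\tau(f)=\pm E[f^\circ(e^{\psi_f}-1)],\qquad A^*=\{f\in A_0:\ \tau(f)>t'(f)+\alpha\beta/R\}.$$
*Then $\mu(A^*)\le\delta'e^{o(L)}$, uniformly in $A_0$ and $\mu$.*

*Proof.* For $f\in A^*$, let $Q_f$ have density proportional to $e^{\psi_f}$ with respect to $P$. Since $E(e^{\psi_f}-1)=O(\alpha\beta)$,
$$Ee^{X(\psi_f)}\ge e^{-O(m\alpha^2\beta^2)}=e^{-o(L)}.$$

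Suppose for the moment that the sample is drawn from $Q_f$, with $E$ still denoting the mean under $P$. Then $\pm(\hat E-E)f^\circ$ has mean $\tau(f)+O(\alpha\beta^2)$. Its standard deviation is $O(\sqrt{\beta/m})=o(\alpha\beta)$.

Likewise, $X(\psi_f,\zeta_{f'})$ has mean $mE[\zeta_{f'}\phi(\psi_f)]+O(\beta L)$. By (T2) with $B=S_f$, its largest deviation from that mean, over $f'\in F_0$, has expectation $O(\sqrt{dL})=o(L)$.

So, with a uniform choice of the $o(L)$ term, the following event $\Omega_f$ has $Q_f^m$-probability at least $1/2$:
$$\pm(\hat E-E)f^\circ>t'(f),\qquad X(\psi_f,\zeta_{f'})\le mE[1_{S_{f'}}\phi(\psi_f)]+o(L)\quad\text{for all }f'\in F_0.$$

Return to samples from $P$, and set
$$T=\sum_{f\in A^*}\mu(f)\,e^{X(\psi_f)}\,1_{\Omega_f}.$$
The density of $Q_f^m$ is proportional to $e^{X(\psi_f)}$, so $ET\ge\mu(A^*)e^{-o(L)}$.

For the second moment, note that $\psi_{f'}$ and $(1-\zeta_{f'})\psi_f$ have disjoint supports. By (7),
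$$X(\psi_{f'})+X(\psi_f)\le X\big(\psi_{f'}+(1-\zeta_{f'})\psi_f\big)+X(\psi_f,\zeta_{f'}).$$
The exponential of the first term on the right has mean at most $1$. The second term is bounded on $\Omega_f$. By property 2 of Lemma 4,
$$ET^2\le e^{o(L)}\sum_{f'\in A^*}\mu(f')\sum_{f\in A^*}\mu(f)\exp\big(mE[1_{S_{f'}}\phi(\psi_f)]\big)\le\mu(A^*)e^{o(L)}.$$
If $A^*$ is nonempty, Lemma 5 and the Cauchy–Schwarz inequality give
$$\delta'\ge\Pr(T>0)\ge(ET)^2/ET^2\ge\mu(A^*)e^{-o(L)}.\qquad∎$$

We now assemble the cover. Let $\delta_1$ be twice the bound in Lemma 6. Then $\delta_1\le\delta e^{o(L)}$. Also $\delta_1\le1$, because $\delta'\le e^{-cL}$.

Apply Lemmas 4 and 6 with $A_0=F_0$, and with $\mu$ uniform of total weight $\delta_1$. At most half of $A_0$ lies in $A^*$. Repeat with $A^*$ in place of $A_0$, again with total weight $\delta_1$. After $O(L)$ rounds, every $f_0\in F_0$ has had a round in which
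$$\tau(f_0)\le t'(f_0)+\alpha\beta/R.$$

Add the covers from all the rounds. The total mass is at most $\delta e^{o(L)}$, so scaling it down to at most $\delta/8$ increases the lengths by $o(L)$. Spread a further mass $\delta/8$ evenly over $F_0$, and call the result $w$.

Let $f\in F$ have representative $f_0$. The centers that Lemma 4 supplies for $f_0$ are allowed for $f$, because $Ef_0\le Ef+\beta^3$. Replacing $f_0$ by $f$ changes their costs by $o(\alpha^2\beta)$. So property 1 of Lemma 4 and identity (3) give
$$\int_{\alpha/R}^{R\alpha}c^\pm_f(\lambda)\frac{d\lambda}{\lambda^2}\le\tau(f_0)+\frac{C\alpha\beta}R\le t(f)+\frac{C\alpha\beta}R.$$
By Lemma 2, the rest of the integral is at most $(K+7)\alpha\beta/R$. This completes the proof of Theorem 2. ∎

### 5.6 Proof of the main theorem

Choose an absolute constant $K\ge28$ so large that part 1 of Lemma 1 gives $|\hat Ef-Ef|\le\alpha Ef$ whenever $Ef>K\beta$. On that event, such functions satisfy $d_\nu(\hat Ef,Ef)\le\alpha$ for every $\nu>0$. We apply Theorem 2 to
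$$F'=\{f\in F:\ Ef\le(K+1)\beta\},$$
with $K+1$ in place of $K$ and $\eta/2$ in place of $\eta$.

Let $w$ have mass at most $\delta$, and let $\nu_w$ be the corresponding supremum in Definition 2. Restricting $w$ to $F'$ does not change $\Delta_w^\pm(f)$ when $Ef\le K\beta$. Use part 1 of Theorem 2 for both signs. With probability at least $1-\delta/2-e^{-2L}\ge1-\delta$, condition (4) then holds for all $f\in F$ with $\nu=\nu_w+\eta\beta$. Hence
$$\nu(F,P)\le\nu^*(F,P)+\eta\beta.$$

Conversely, let $\nu>\nu(F,P)$. For each sign, the right side of (4) is a function $t$ to which part 2 of Theorem 2 applies. Add the two resulting covers, together with mass $\delta/4$ spread evenly over a net for all of $F$. The resulting cover $w$ has mass at most $\delta$.

For $f\in F'$, every term in Definition 2 is at most $\nu+\eta\beta$. For $f\notin F'$, split the integral at $\alpha/2$ and use Lemma 2:
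$$\Delta_w^\pm(f)\le\tfrac12\alpha Ef+14\alpha\beta\le\alpha Ef.$$
The maximum in Definition 2 is therefore $0$ for such $f$. Hence $\nu^*(F,P)\le\nu+\eta\beta$. Letting $\nu$ decrease to $\nu(F,P)$ proves Theorem 1. ∎
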